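\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb, amsthm, amsmath, tikz, natbib, hyperref, enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\oo}{\infty}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Dgm}{\mathrm{Dgm}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\spn}{span}
\begin{document}

\title{Embeddings of Persistence Diagrams into Spaces of Filtrations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Any two finite persistence diagrams come from filtrations of one complex whose uniform distance equals their bottleneck distance. We ask what survives for larger families. We show that $N$ diagrams can always be realized on one complex with distortion $N-1$, and that this is optimal for every $N$, even for diagrams with four points. For diagrams with one point the optimal bound is $3$, while diagrams with two points have neither a coarse nor a continuous realization. We then show that isometric realizability of diagrams with at most five points encodes arbitrary systems of polynomial equations. It follows that the least distortion depends on the coefficient field and is NP-hard to approximate within $N^{1-\varepsilon}$, and that deciding isometric realizability over $\Q$ is equivalent to Hilbert's tenth problem over $\Q$.
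\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Persistent homology turns a filtration of a space into a persistence diagram. By the stability theorem, this map is $1$-Lipschitz from the uniform distance to the bottleneck distance \citep{CEH, CCGGO}. One often wants to travel in the other direction, for instance to produce data with prescribed diagrams, or to check that an example built from diagrams reflects something about data. A choice of one filtration for each diagram in a family, all on the same space, embeds the family into a space of functions. We call such a choice a realization. Stability says that a realization never shrinks distances, and one would like it to stretch them as little as possible.

Our starting point is the theorem of \citet{BW} that diagrams with the bottleneck distance do not coarsely embed into a Hilbert space. They embed every finite metric space isometrically into the finite diagrams (their Theorem 19), and they realize every finite diagram by a filtered union of triangles (their Lemma 23). The lemma is stated for one diagram at a time, but on the image of their embedding it does more. It uses a single complex and preserves all distances (Remark~\ref{rem:bw}). So every finite metric space has a copy among the diagrams that is realized isometrically. Can the lemma be improved so that it preserves the distances in an arbitrary finite family, at least approximately? If not, can one recognize the families for which this is possible?

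We determine exactly how far the lemma can be improved. Any $N$ diagrams are realized by unions of triangles with distortion $N-1$, and there are $N$ diagrams with four points each for which no space, homological degree or coefficient field does better (Theorem~\ref{thm:main}). For diagrams with at most one point the optimal bound is $3$ (Theorem~\ref{thm:one}). For diagrams with two points, no realization is a coarse embedding and none is continuous (Theorem~\ref{thm:two}). Every graph metric has, besides the copy of Bubenik and Wagner, an isometric copy that is as hard to realize as the graph is to embed into a tree, up to a constant factor, and no copy is harder (Theorem~\ref{thm:graphs}). The recognition problem turns out to be arithmetic. From any system of integer polynomial equations we construct arbitrarily large families that are realized isometrically over a prime field if the system has a solution there, and that otherwise need distortion proportional to their size (Theorem~\ref{thm:equations}). This describes how realizability can depend on the field, shows that the bound $N-1$ is nearly the best approximation available in polynomial time unless $\mathrm{P}=\mathrm{NP}$, and identifies the problem over $\Q$ with Hilbert's tenth problem over $\Q$ (Corollaries~\ref{cor:fields}, \ref{cor:np} and~\ref{cor:h10}).

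\subsection{Related work}
\label{subsec:related}

Extensions of \citet{BW} have mostly concerned Hilbert space targets. \citet{Wagner} treats the $p$-Wasserstein distances for $p>2$, and \citet{AN} treat diagrams whose points are all born at zero. Diagrams with a bounded number of points embed into a Hilbert space coarsely \citep{MV} and even bi-Lipschitzly \citep{BGP}, in contrast with Theorem~\ref{thm:two}.

Isometric realization of two diagrams is the key step in proving that the bottleneck distance is the largest stable distance. It is due to \citet{DFL} in degree zero, to \citet{Lesnick} in general, and to \citet{BBF} for extended persistence. The closest earlier work on larger families is that of \citet{BdSN}. They introduce coherent systems of interleavings, prove an extension theorem for them, and point out that pairwise interleavings cannot always be chosen coherently. Our Proposition~\ref{prop:criterion} combines their notion with two ideas of Lesnick, namely writing interleavings as quadratic equations and lifting them to cell complexes. We know of no earlier lower bound on the distortion that grows with $N$.

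\citet{CEF} found that a loop of functions can permute the points of a diagram. Our examples also permute points, but along loops that nearby functions cannot follow. \citet{BBK} proved that the interleaving distance between two-parameter modules is NP-hard to approximate within a factor less than $3$. The hardness found here concerns one parameter, where all pairwise distances are easy to compute. Encoding equations by points and lines goes back to von Staudt, and our use of it follows \citet{Sturmfels} and \citet{Mnev}.

\section{Background}
\label{sec:background}

\subsection{Finite persistence diagrams}
All diagrams in this paper are finite. We write $b$ for births and $e$ for deaths, keeping the letter $d$ for metrics.

\begin{definition}
A \emph{persistence diagram} is a function $D$ from a finite set $I$ to $\{(b,e)\in\R^2 \mid b<e\}$. We write $D(i)=(b_i,e_i)$ and identify diagrams that differ by a bijection of index sets. A \emph{partial matching} between two diagrams is a bijection between subsets of their index sets. Its \emph{cost} is the largest of the $\ell^\oo$ distances between matched points and the numbers $(e-b)/2$ for unmatched points $(b,e)$. The \emph{bottleneck distance} $w_\oo$ is the least cost of a partial matching, and $\Dgm$ denotes the resulting metric space.
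\end{definition}

We write $D\sqcup D'$ for the union with multiplicity. Translating all points by a vector $(t,t)$ is an isometry of $\Dgm$.

\begin{theorem}[{\citealt[Theorem 19, Remark 22]{BW}}]
\label{thm:bw}
Let $X=\{x_1,\dots,x_N\}$ be a metric space and $c>\diam X$. Then $\varphi(x)=\{(2c(n-1),\,2cn+d(x,x_n))\}_{n=1}^N$ defines an isometric embedding of $X$ into $\Dgm$.
\end{theorem}

\subsection{Filtrations and realizations}
Throughout, $k$ is a prime field, that is, $\Q$ or $\Z_p$. The diagram of a filtered finite complex over any field agrees with its diagram over the prime subfield.

A diagram $D$ determines the persistence module $M(D)$, the direct sum of the interval modules over $k$ on the intervals $[b_i,e_i)$. For $t\geq b_i$, let $g_i(t)\in M(D)(t)$ be the image of the $i$th generator. Then $g_i(t)=0$ for $t\geq e_i$, and the $g_i(t)$ with $b_i\leq t<e_i$ form a basis of $M(D)(t)$.

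Let $f$ be a real function, not necessarily continuous, on a topological space $Z$. Fix a degree $q\geq0$. Let $M_f(t)$ be the subspace of $H_q(\{f\leq t\};k)$ consisting of the classes that vanish in some later sublevel set. Thus $M_f$ is persistent homology with the classes that never die discarded. A \emph{filtration} of a simplicial complex is a function that is constant on open simplices and whose sublevel sets are subcomplexes.

\begin{definition}
The function $f$ \emph{realizes} $D$ in degree $q$ if $M_f\cong M(D)$. A \emph{realization} of $\D\subseteq\Dgm$ is a family $(f_D)_{D\in\D}$ of functions on one space that realize the respective diagrams in one degree. Its \emph{distortion} is the least $L\leq\oo$ such that
\[
\|f_D-f_{D'}\|_\oo\leq L\,w_\oo(D,D')\qquad\text{for all distinct } D,D'\in\D.
\]
For $|\D|\geq2$, we denote by $\lambda_k(\D)$ the infimum of the distortions of its realizations.
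\end{definition}

Our lower bounds hold in this generality, and our upper bounds use only filtrations of finite simplicial complexes in degree $1$. Inclusions of sublevel sets interleave $M_f$ and $M_{f'}$, so the stability theorem takes the following form.

\begin{theorem}[\citealt{CEH, CCGGO}]
If $f$ and $f'$ realize $D$ and $D'$ on the same space and in the same degree, then $w_\oo(D,D')\leq\|f-f'\|_\oo$.
\end{theorem}

Hence $\lambda_k(\D)\geq1$, and a realization of distortion $1$ is an isometric embedding. Likewise, a realization is a \emph{coarse embedding} exactly when there is a non-decreasing $\rho_+:[0,\oo)\to[0,\oo)$ with $\|f_D-f_{D'}\|_\oo\leq\rho_+(w_\oo(D,D'))$ for all $D,D'$.

The next lemma records the construction in \citet[Lemma 23]{BW}, with points on the diagonal allowed.

\begin{lemma}
\label{lem:triangles}
Let $S$ be a finite set and $K$ a disjoint union of $2$-simplices indexed by $S$. Each $P:S\to\{(b,e)\mid b\leq e\}$ determines a filtration $f_P$ of $K$ that realizes in degree $1$ the diagram of off-diagonal values of $P$, and $\|f_P-f_{P'}\|_\oo=\max_s\|P(s)-P'(s)\|_\oo$.
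\end{lemma}

\begin{proof}
If $P(s)=(b,e)$, give the value $b$ to the boundary of triangle $s$ and the value $e$ to its interior. This triangle contributes the interval $[b,e)$, which is empty if $b=e$.
\end{proof}

\begin{remark}
\label{rem:bw}
The diagrams $\varphi(x)$ of Theorem~\ref{thm:bw} share an index set, and $\max_n|d(x,x_n)-d(y,x_n)|=d(x,y)$. So Lemma~\ref{lem:triangles} gives $\lambda_k(\varphi(X))=1$.
\end{remark}

\subsection{Spanning trees}
Our general upper bound is expressed through trees.

\begin{definition}
Let $(X,d)$ be a finite metric space. For a tree $T$ with vertex set $X$, let $d_T$ be the path metric in which the edge $xy$ has length $d(x,y)$. The \emph{tree stretch} $\sigma(X)$ is the least $L$ such that $d_T\leq Ld$ for some $T$.
\end{definition}

In a minimum spanning tree, each edge on the path from $x$ to $y$ has length at most $d(x,y)$, since otherwise it could be exchanged for $xy$. Therefore $\sigma(X)\leq|X|-1$. By a theorem of \citet{Gupta}, $\sigma(X)$ is within a factor $8$ of the least distortion of an embedding of $X$ into any weighted tree.

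Suppose $X$ is the vertex set of a finite connected graph with its path metric. Fix $o\in X$ and call $d(o,x)$ the \emph{height} of $x$. Write $x\sim y$ if $x$ and $y$ have the same height and are joined by a path that never goes below that height. Let $\kappa$ be the largest diameter in $X$ of an equivalence class. The following construction is that of \citet{CD}.

\begin{lemma}
\label{lem:layers}
With this notation, $\sigma(X)\leq3(\kappa+1)$.
\end{lemma}

\begin{proof}
For each class of height $n\geq1$, choose a vertex of height $n-1$ adjacent to some member, and make it the parent of all members. This defines a tree $T$ whose edges have length at most $\kappa+1$. Let $xy$ be an edge of the graph. If $x$ and $y$ have the same height, they have the same parent. If $y$ is higher, then $x$ is equivalent to the parent of $y$, so these two vertices are equal or have the same parent. In both cases $d_T(x,y)\leq3(\kappa+1)$. Now sum along shortest paths.
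\end{proof}

\subsection{Configurations of points and lines}
The material here is needed only in Section~\ref{sec:equations}.

\begin{definition}
A \emph{configuration} consists of finite sets $\Pi$ and $\Lambda$ and disjoint subsets $J^+,J^-$ of $\Pi\times\Lambda$, such that every element of $\Pi\sqcup\Lambda$ occurs in a pair of $J^+\cup J^-$. A \emph{representation} over $k$ assigns a one-dimensional subspace $F_p\subseteq k^3$ to each $p\in\Pi$ and a two-dimensional subspace $G_\ell\subseteq k^3$ to each $\ell\in\Lambda$, so that $F_p\subseteq G_\ell$ for $(p,\ell)\in J^+$ and $F_p\not\subseteq G_\ell$ for $(p,\ell)\in J^-$.
\end{definition}

We regard these subspaces as points and lines of the projective plane. They are not required to be distinct. The next lemma is von Staudt's construction, and we include the proof to confirm that no degenerate case arises over any field.

\begin{lemma}
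\label{lem:staudt}
From a finite system $\Sigma$ of polynomial equations with integer coefficients, one can compute in polynomial time a configuration that, for every $k$, has a representation over $k$ iff $\Sigma$ has a solution in $k$.
\end{lemma}

\begin{proof}
After introducing unknowns for intermediate results, we may assume each equation is $s+t=u$ or $st=u$, where $s,t,u$ are unknowns or the constants $0,1$. Begin with four points $O,U,X,Y$ and, for each two of them, a line required to contain these two and avoid the others. In any representation the four points are in general position. After a projective transformation, $O=(0,0)$, $U=(1,1)$, and $X,Y$ are the horizontal and vertical points at infinity. For each unknown $t$, add a point required to lie on $OU$ and not on $XY$. Its possible positions are the points $(t,t)$ with $t\in k$. The constants are represented by $O$ and $U$.

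Two incidences suffice to add the line through two distinct points or the intersection of two distinct lines. In particular, we can add $W=OU\cap XY$ and the horizontal and vertical lines through any affine point. From $(s,s)$ we obtain in this way the points $(0,s)$ and $(1,s)$. The line through $(0,s)$ and $W$ meets the vertical line through $(t,t)$ at $(t,s+t)$. The line through $(1,s)$ and $O$ meets it at $(t,st)$. To impose an equation, require the appropriate one of these points to lie on the horizontal line through $(u,u)$. At each step the two objects being joined or intersected are distinct for all values of the unknowns. So an assignment of values extends to a representation iff it solves $\Sigma$.
\end{proof}

\section{Distortion of realizations}
\label{sec:distortion}

In this section we show that the worst distortion needed for $N$ diagrams is exactly $N-1$. We then examine how it depends on the number of points in each diagram and on the metric of the family. We begin by reducing realizability to linear algebra.

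\begin{proposition}
\label{prop:criterion}
Let $(X,d)$ be a finite pseudometric space and let $(D_x)_{x\in X}$ be diagrams with disjoint index sets $I_x$. The following are equivalent.
\begin{enumerate}[label=(\arabic*)]
\item There are functions $f_x$ on one space, realizing the $D_x$ in one degree, with $\|f_x-f_y\|_\oo\leq d(x,y)$ for all $x,y$.
\item There are matrices $A^{xy}\in k^{I_y\times I_x}$, with each $A^{xx}$ the identity, such that for all $x,y,z\in X$, $i\in I_x$, $j\in I_y$ and $l\in I_z$,
\begin{enumerate}[label=(\alph*)]
\item $A^{xy}_{ji}=0$ if $b_j>b_i+d(x,y)$ or $e_j>e_i+d(x,y)$, and
\item $(A^{yz}A^{xy})_{li}=A^{xz}_{li}$ if $e_l>b_i+d(x,y)+d(y,z)$.
\end{enumerate}
\item Statement (1) holds in degree $1$ with filtrations of a finite simplicial complex.
\end{enumerate}
\end{proposition}

\begin{proof}
Clearly (3) implies (1). Assume (1) and identify $M_{f_x}$ with $M(D_x)$. For $t\geq s+d(x,y)$, the inclusion $\{f_x\leq s\}\subseteq\{f_y\leq t\}$ induces a map $\iota:M(D_x)(s)\to M(D_y)(t)$, and these maps are compatible with composition. Define the $i$th column of $A^{xy}$ by expanding $\iota g_i(b_i)$ in the basis of $M(D_y)(b_i+d(x,y))$, with zeros in the remaining entries. Then $A^{xx}$ is the identity, the condition on births in (a) holds, and
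\begin{equation}
\label{eq:iota}
\iota g_i(s)=\sum_jA^{xy}_{ji}\,g_j(t)\qquad\text{whenever } s\geq b_i \text{ and } t\geq s+d(x,y).
\end{equation}
Here and below, terms with coefficient zero are omitted. For $s=e_i$ and $t=e_i+d(x,y)$ the left side vanishes, which gives the condition on deaths in (a). Next let $t=b_i+d(x,y)+d(y,z)$, and map $g_i(b_i)$ to $M(D_z)(t)$ both directly and through $M(D_y)(b_i+d(x,y))$. By \eqref{eq:iota},
\[
\sum_l(A^{yz}A^{xy}-A^{xz})_{li}\,g_l(t)=0.
\]
The coefficients with $b_l>t$ vanish by (a), and those with $b_l\leq t<e_l$ vanish by linear independence. This proves (b).

Now assume (2). We build a cell complex with one vertex, and functions $f_z$ that are constant on its open cells. The vertex receives a fixed value below all births. For each $x\in X$ and $i\in I_x$, add the following cells.
\begin{itemize}
\item A loop $c_i$, on which $f_z=b_i+d(x,z)$.
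\item A $2$-cell $\tau_i$ attached along $c_i$, on which $f_z=e_i+d(x,z)$.
\item For each $y\neq x$, a $2$-cell $\tau_{iy}$ on which $f_z=b_i+d(x,y)+d(y,z)$, and whose boundary over $k$ is a nonzero multiple of $c_i-\sum_jA^{xy}_{ji}c_j$.
\end{itemize}
To attach $\tau_{iy}$, clear denominators or choose integer representatives, and use an edge path that traverses only the loops with nonzero coefficient. By (a) and the triangle inequality, the sublevel sets of each $f_z$ are subcomplexes. The triangle inequality also gives $\|f_z-f_{z'}\|_\oo\leq d(z,z')$. Two barycentric subdivisions make the complex simplicial.

Fix $z$ and $t$. The space $H_1(\{f_z\leq t\};k)$ is the span of the loops present at time $t$ modulo the boundaries of the $2$-cells present. Send each such loop $c_i$, $i\in I_x$, to $\sum_lA^{xz}_{li}g_l(t)\in M(D_z)(t)$, which is defined by (a). If $\tau_i$ is present, then each $l$ in this sum has $e_l\leq e_i+d(x,z)\leq t$, so the boundary of $\tau_i$ is sent to zero. If $\tau_{iy}$ is present, its boundary is sent to a multiple of $\sum_l(A^{xz}-A^{yz}A^{xy})_{li}g_l(t)$, which is zero by (b). We obtain maps
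\[
H_1(\{f_z\leq t\};k)\to M(D_z)(t)
\]
that are compatible with increasing $t$. For $i\notin I_z$, the cell $\tau_{iz}$ appears at the same time as $c_i$, and for $l\in I_z$, the cell $\tau_l$ appears at time $e_l$. So the left side is spanned by the $c_l$ with $l\in I_z$ and $b_l\leq t<e_l$. These are sent to the basis vectors $g_l(t)$. Hence the maps are isomorphisms and $f_z$ realizes $D_z$.
\end{proof}

\begin{remark}
\label{rem:attained}
For a finite set $\D$ and $d=Lw_\oo$, condition (2) is a system of polynomial equations with integer coefficients that does not depend on $k$. Finitely many strict inequalities select the equations, so the system does not change when $L$ is increased slightly. Therefore the infimum defining $\lambda_k(\D)$ is attained. In particular, $\lambda_k(\D)=1$ iff $\D$ has an isometric realization.
\end{remark}

For points far from the diagonal, condition (b) holds without exception. Given $H>0$, call a point $(b,e)$ \emph{long} if $b\leq0$ and $e\geq2H$, and \emph{late} if $b\geq H$.

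\begin{lemma}
\label{lem:long}
Let $(D_x)_{x\in X}$ be finitely many diagrams whose points are all long or late. Suppose they are realized on one space and in one degree by functions with $\|f_x-f_y\|_\oo<H$ for all $x,y$. Then there is a $k$-vector space $V$ and, for each $x$, a basis $(v_i)$ of $V$ indexed by the long points of $D_x$, such that for all $x,y$ and all long $i\in I_x$,
\[
v_i\in\spn\{v_j \mid j\in I_y\text{ is long},\ b_j\leq b_i+\|f_x-f_y\|_\oo,\ e_j\leq e_i+\|f_x-f_y\|_\oo\}.
\]
\end{lemma}

\begin{proof}
Apply Proposition~\ref{prop:criterion} with $d(x,y)=\|f_x-f_y\|_\oo$, and let $B^{xy}$ be the submatrix of $A^{xy}$ with long rows and columns. If $i$ is long and $j$ is late, then $A^{xy}_{ji}=0$ by (a). If $i$ and $l$ are long, then (b) applies. Hence $B^{yz}B^{xy}=B^{xz}$ for all $x,y,z$, and in particular $B^{xy}$ is invertible with inverse $B^{yx}$. Fix $o\in X$, and for long $i\in I_x$ let $v_i$ be the $i$th column of $B^{xo}$. The identity $B^{xo}=B^{yo}B^{xy}$ reads $v_i=\sum_jB^{xy}_{ji}v_j$, and (a) finishes the proof.
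\end{proof}

The upper bound comes from following optimal matchings along a tree.

\begin{proposition}
\label{prop:tree}
Every finite $\D\subseteq\Dgm$ with $|\D|\geq2$ satisfies $\lambda_k(\D)\leq\sigma(\D)$.
\end{proposition}

\begin{proof}
Let $T$ be a tree with vertex set $\D$. We construct a finite set $S$ and maps $P_D:S\to\{(b,e)\mid b\leq e\}$ such that the off-diagonal values of $P_D$ form $D$, and $\|P_D(s)-P_{D'}(s)\|_\oo\leq w_\oo(D,D')$ for every $s$ and every edge $DD'$ of $T$. By Lemma~\ref{lem:triangles}, this gives a realization whose distances are at most $d_T$.

The construction is trivial for one vertex. To add a leaf $D'$ adjacent to $D$, choose an optimal partial matching between them. If $P_D(s)$ is a matched point, let $P_{D'}(s)$ be its partner. For all other $s$, let $P_{D'}(s)$ be the point of the diagonal nearest to $P_D(s)$. Finally, for each unmatched point $a$ of $D'$, add a new index at which $P_{D'}$ equals $a$ and all earlier maps equal the point of the diagonal nearest to $a$. The required inequality holds on the new edge and is preserved on the old ones.
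\end{proof}

To see that nothing better is possible, we rotate four points through a quarter turn, as in Figure~\ref{fig:diamond}. One of them never has another point below it and to its left, even approximately. This forces it to carry the same homology class throughout.

\begin{figure}[h]
\centering
\begin{tikzpicture}[scale=1.6]
\fill[gray!20] (-0.6,-0.4) rectangle (1.3,1.7);
\draw[dashed] (-0.6,1.7) -- (1.3,1.7) -- (1.3,-0.4);
\draw[->] (0,1) -- (1,0);
\draw[->] (1,0) -- (2,1);
\draw[->] (2,1) -- (1,2);
\draw[->] (1,2) -- (0,1);
\fill[red] (0.3,0.7) circle (1.6pt);
\fill (1.3,0.3) circle (1.6pt);
\fill (1.7,1.3) circle (1.6pt);
\fill (0.7,1.7) circle (1.6pt);
\draw (0.3,0.7) node[below left] {$\gamma(t)$};
\draw (1.3,0.3) node[below right] {$\gamma(t+1)$};
\draw (1.7,1.3) node[above right] {$\gamma(t+2)$};
\draw (0.7,1.7) node[above left] {$\gamma(t+3)$};
\end{tikzpicture}
\caption{The four points in the proof of Theorem~\ref{thm:main}. For $0\leq t\leq1$, the open quadrant with corner $\gamma(t)+(1,1)$ contains only $\gamma(t)$.}
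\label{fig:diamond}
\end{figure}

\begin{theorem}
\label{thm:main}
Let $N\geq2$. Every set $\D$ of $N$ diagrams satisfies $\lambda_k(\D)\leq N-1$. There is a set of $N$ diagrams, each with four points, for which equality holds for every $k$.
\end{theorem}

\begin{proof}
The inequality follows from Proposition~\ref{prop:tree}. Let $\gamma:\R\to\R^2$ be the $4$-periodic path given for $0\leq t\leq1$ by
\begin{align*}
\gamma(t)&=(t,1-t), & \gamma(t+1)&=(1+t,t),\\
\gamma(t+2)&=(2-t,1+t), & \gamma(t+3)&=(1-t,2-t).
\end{align*}
It is $1$-Lipschitz for the $\ell^\oo$ norm and injective on $[0,4)$. For $0\leq t\leq1$, the differences $\gamma(t+i)-\gamma(t)$ with $i=1,2,3$ are
\begin{equation}
\label{eq:gaps}
(1,\,2t-1),\qquad(2-2t,\,2t),\qquad(1-2t,\,1),
\end{equation}
and each has a coordinate that is at least $1$.

Set $H=N$. Let $D_t$ consist of the four points $\gamma(t+i)$, $0\leq i\leq3$, translated by $(-2,2H)$ so that they are long. We suppress the translation when naming points. Then $D_{t+1}=D_t$ and $w_\oo(D_s,D_t)\leq|s-t|$. Let $\D=\{D_{n/N}\mid 0\leq n<N\}$.

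Suppose $\D$ has a realization of distortion less than $N-1$. All its distances are less than $H$, so Lemma~\ref{lem:long} applies. For $0\leq n\leq N$, let $u_n\in V$ be the basis vector belonging to the point $\gamma(n/N)$ of $D_{n/N}$. Let $n<N$. The functions realizing $D_{n/N}$ and $D_{(n+1)/N}$ are at distance less than $1-1/N$. On the other hand, by \eqref{eq:gaps} with $t=(n+1)/N$, every point of $D_{(n+1)/N}$ other than $\gamma((n+1)/N)$ exceeds $\gamma(n/N)$ by at least $1-1/N$ in some coordinate. So $u_n$ is a multiple of $u_{n+1}$.

It follows that $u_0$ is a multiple of $u_N$. But $D_1=D_0$, and these vectors belong to the distinct points $\gamma(0)$ and $\gamma(1)$ of that diagram. They are two members of one basis, a contradiction.
\end{proof}

\begin{remark}
The distance functions of two finite subsets of a Euclidean space are at uniform distance equal to their Hausdorff distance. So the lower bound, after a translation along the diagonal, also applies to realizations by \v{C}ech filtrations of point clouds in a common Euclidean space.
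\end{remark}

We next consider smaller diagrams. With one point the distortion stays bounded.

\begin{theorem}
\label{thm:one}
The supremum of $\lambda_k(\D)$ over finite sets $\D$ of diagrams with at most one point is $3$.
\end{theorem}

\begin{proof}
Write a nonempty diagram as $x=(b_x,e_x)$, let $h_x=(e_x-b_x)/2$, and abbreviate $\|x-y\|_\oo$ to $|x-y|$. Then $w_\oo(x,y)=\min(|x-y|,\max(h_x,h_y))$ and $w_\oo(x,\emptyset)=h_x$. Write $x\to y$ if both diagrams are nonempty and $e_y-b_x>3|x-y|$. Since $e_y-b_x\leq2\min(h_x,h_y)+|x-y|$, the relation $x\to y$ implies
\begin{equation}
\label{eq:arrow}
w_\oo(x,y)=|x-y|<\min(h_x,h_y)\qquad\text{and}\qquad e_y-b_x<3\min(h_x,h_y).
\end{equation}
Let $A^{xy}=1$ if $x\to y$, and let $A^{xy}$ be the zero matrix of the appropriate size otherwise. We verify Proposition~\ref{prop:criterion}(2) for $d=3w_\oo$. We have $x\to x$ for nonempty $x$, and (a) follows from \eqref{eq:arrow}. For (b), suppose $x$ and $z$ are nonempty and
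\begin{equation}
\label{eq:three}
e_z-b_x>3w_\oo(x,y)+3w_\oo(y,z).
\end{equation}
We must show that $x\to z$ iff $x\to y$ and $y\to z$. If $x\to y$ and $y\to z$, then by \eqref{eq:arrow} the right side of \eqref{eq:three} is at least $3|x-z|$, so $x\to z$. Conversely, if $x\to z$, then \eqref{eq:arrow} and \eqref{eq:three} give $w_\oo(x,y)<h_x$ and $w_\oo(y,z)<h_z$. Hence $y$ is nonempty, and these two distances equal $|x-y|$ and $|y-z|$. Therefore
\[
e_y-b_x\geq e_z-b_x-|y-z|>3|x-y|,\qquad e_z-b_y\geq e_z-b_x-|x-y|>3|y-z|.
\]
This proves $\lambda_k(\D)\leq3$.

For the lower bound, fix $1\leq L<3$ and an integer $n\geq1$ with $L/n<1-L/3$. Let $x_j=(j/n,2+j/n)$ for $0\leq j\leq3n$, so that $w_\oo(x_i,x_j)=\min(|i-j|/n,1)$. Suppose scalars $A^{ij}$ satisfy Proposition~\ref{prop:criterion}(2) for $d=Lw_\oo$. Since $2>2L/n$, condition (b) gives $A^{j+1,j}A^{j,j+1}=1$. With $s=j/n$, we also have
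\[
d(x_0,x_j)+d(x_j,x_{j+1})=L\min(s,1)+\frac Ln\leq\frac L3(2+s)+\frac Ln<2+s,
\]
so (b) gives $A^{0,j+1}=A^{j,j+1}A^{0,j}$. By induction $A^{0,3n}\neq0$. This contradicts (a), because the birth of $x_{3n}$ exceeds that of $x_0$ by $3>L=d(x_0,x_{3n})$.
\end{proof}

Our remaining examples are built from diagrams that record whether a line lies in a hyperplane. The line consists of the classes born early, and the hyperplane of the classes that die early.

\begin{definition}
Fix $r\geq2$ and $H>0$, and let $E^+=\{1,\dots,r-1\}$ and $E^-=\{2,\dots,r\}$. For $\beta\geq0$ and $0\leq\delta\leq H$, let $R^\pm(\beta,\delta)$ be the diagram indexed by $\{1,\dots,r\}$ with
\[
b_i=\begin{cases}-\beta&i=1,\\0&i\neq1,\end{cases}\qquad\qquad
e_i=\begin{cases}3H-\delta&i\in E^\pm,\\3H&i\notin E^\pm.\end{cases}
\]
\end{definition}

All these points are long. If $\beta\delta=0$, the two signs give the same diagram.

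\begin{lemma}
\label{lem:close}
Suppose $|\beta-\beta'|\leq\varepsilon$ and $|\delta-\delta'|\leq\varepsilon$. Then $w_\oo(R^s(\beta,\delta),R^{s'}(\beta',\delta'))\leq\varepsilon$ provided that $s=s'$, or $\delta,\delta'\leq\varepsilon$, or $\beta,\beta'\leq\varepsilon$.
\end{lemma}

\begin{proof}
In the first two cases, match equal indices. If $s\neq s'$ and $\beta,\beta'\leq\varepsilon$, use the transposition of $1$ and $r$, which exchanges $E^+$ and $E^-$.
\end{proof}

\begin{lemma}
\label{lem:flags}
In the setting of Lemma~\ref{lem:long}, suppose the long points of $D_x$ form $R^{s(x)}(\beta(x),\delta(x))$ for each $x$. Then there are subspaces $F_x,G_x\subseteq k^r$ of dimensions $1$ and $r-1$ such that
\begin{enumerate}[label=(\arabic*)]
\item $F_x\subseteq G_x$ iff $s(x)=+$,
\item $F_x=F_y$ whenever $\|f_x-f_y\|_\oo<\beta(x)$, and
\item $G_x=G_y$ whenever $\|f_x-f_y\|_\oo<\delta(x)$.
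\end{enumerate}
\end{lemma}

\begin{proof}
Let $v^x_1,\dots,v^x_r$ be the basis of $V\cong k^r$ belonging to $x$. Set $F_x=\spn\{v^x_1\}$ and $G_x=\spn\{v^x_i\mid i\in E^{s(x)}\}$, so that (1) holds. In case (2), Lemma~\ref{lem:long} expresses $v^x_1$ using only points of $D_y$ born before $0$, so $v^x_1\in F_y$. In case (3), it expresses each $v^x_i$ with $i\in E^{s(x)}$ using only points of $D_y$ that die before $3H$, so $G_x\subseteq G_y$. Equality follows from the dimensions.
\end{proof}

\begin{theorem}
\label{thm:two}
For every $m\geq1$ there is a set $\D$ of $4m$ diagrams with two points each such that $\lambda_k(\D)\geq m$. No realization of the set of all diagrams with two points is a coarse embedding, and none is continuous.
\end{theorem}

\begin{proof}
Take $r=2$ and $0<a\leq H$. Consider the two sequences
\begin{align*}
&R^+(a,a),\ \dots,\ R^+(a,0)=R^-(a,0),\ \dots,\ R^-(a,a),\\
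&R^+(a,a),\ \dots,\ R^+(0,a)=R^-(0,a),\ \dots,\ R^-(a,a),
\end{align*}
in which the varying parameter moves in steps of $a/m$. Their terms form a set $\D$ of $4m$ diagrams. By Lemma~\ref{lem:close}, $\diam\D\leq a$ and consecutive terms are at distance at most $a/m$.

We claim that no realization of $\D$ has all distances less than $H$ and all distances between consecutive terms less than $a$. Otherwise, Lemma~\ref{lem:flags} would make $F$ constant along the first sequence and $G$ constant along the second. Then $R^+(a,a)$ and $R^-(a,a)$ would have the same $F$ and the same $G$, contrary to part (1) of that lemma.

Taking $a=1$ and $H=m$ gives $\lambda_k(\D)\geq m$. A coarse embedding with upper control $\rho_+$ contradicts the claim when $a=m>\rho_+(1)$ and $H>\max(m,\rho_+(m))$. Finally, suppose a realization is continuous and take $H=1$. By continuity at $R^+(0,0)$, there is $0<a\leq1$ such that the functions realizing $R^\pm(\beta,\delta)$ for $\beta,\delta\in[0,a]$ are at distance less than $1$ from each other. These diagrams form a compact set, on which the realization is uniformly continuous. This contradicts the claim for large $m$.
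\end{proof}

Late points play no role in Lemma~\ref{lem:flags}, so we are free to use them to prescribe the metric of a family.

\begin{lemma}
\label{lem:tags}
Let $(X,d)$ be a metric space with $\diam X<H$. Suppose $x\mapsto R_x$ is a $1$-Lipschitz map to diagrams with long points and $x\mapsto T_x$ is an isometric embedding into diagrams with late points. Then $x\mapsto R_x\sqcup T_x$ is an isometric embedding.
\end{lemma}

\begin{proof}
Matching the two parts separately costs at most $d(x,y)$. A partial matching that pairs a long point with a late one costs at least $H$. Any other restricts to a partial matching between $T_x$ and $T_y$, so it costs at least $d(x,y)$.
\end{proof}

\begin{theorem}
\label{thm:graphs}
Let $X$ be the vertex set of a finite connected graph with its path metric, where $|X|\geq2$. Every isometric copy $\D\subseteq\Dgm$ of $X$ satisfies $1\leq\lambda_k(\D)\leq\sigma(X)$. Some copy has $\lambda_k(\D)=1$, and some copy has $\lambda_k(\D)\geq\sigma(X)/27$.
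\end{theorem}

\begin{proof}
By Proposition~\ref{prop:tree} and Remark~\ref{rem:bw}, only the last assertion remains. Lemma~\ref{lem:layers} gives $\sigma(X)\leq27\max(1,\kappa/8)$, so we may assume $\kappa>0$, and it suffices to find a copy with $\lambda_k(\D)\geq\kappa/8$. Choose $u\sim v$ with $d(u,v)=\kappa$, and define the $1$-Lipschitz functions
\begin{align*}
h(x)&=d(o,x)-d(o,u)+\kappa/4, & g(x)&=d(x,u)-\kappa/2,\\
\beta(x)&=\max(|h(x)|,-g(x)), & \delta(x)&=\max(|h(x)|,g(x)).
\end{align*}
Let $s(x)=+$ if $h(x)\geq0$ and $s(x)=-$ otherwise. Then $s(u)=+$, and $s(o)=-$ because $\kappa\leq2d(o,u)$. Take $r=2$, choose $H$ larger than $\max\delta$ and $\kappa\diam X$, and set $R_x=R^{s(x)}(\beta(x),\delta(x))$.

We check that $x\mapsto R_x$ is $1$-Lipschitz using Lemma~\ref{lem:close} with $\varepsilon=d(x,y)$. Suppose $s(x)\neq s(y)$. Then $|h|\leq\varepsilon$ at both points. If $g\geq-\varepsilon$ at both points, then $\beta\leq\varepsilon$ at both. Otherwise $g<0$ at both points, and $\delta\leq\varepsilon$ at both. So the lemma applies in every case. Let $T_x$ be the diagram $\varphi(x)$ of Theorem~\ref{thm:bw} translated by $(H,H)$. By Lemma~\ref{lem:tags}, the diagrams $R_x\sqcup T_x$ form an isometric copy $\D$ of $X$.

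On a shortest path from $o$ to $u$ we have $d(x,u)=\kappa/4-h(x)$. Hence $-g=\kappa/4+h$ and $\beta\geq\kappa/8$ there. On a shortest path from $o$ to $v$ we have $d(x,u)\geq\kappa-d(x,v)=3\kappa/4+h(x)$. Hence $g\geq\kappa/4+h$ and $\delta\geq\kappa/8$ there. Since $u\sim v$, this second path can be continued to $u$ through vertices at which $\delta\geq h\geq\kappa/4$.

Suppose $\D$ has a realization of distortion less than $\kappa/8$. Its distances are less than $H$, so Lemma~\ref{lem:flags} applies. The first path gives $F_o=F_u$ and the second gives $G_o=G_u$. This contradicts $s(o)\neq s(u)$.
\end{proof}

\begin{remark}
We do not know whether Theorem~\ref{thm:graphs} holds, with some absolute constant, for all finite metric spaces. For diagrams with at most two or at most three points, Theorems~\ref{thm:main} and~\ref{thm:two} show that the worst distortion is linear in $N$ but do not give its exact value.
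\end{remark}

\section{Isometric realizability and polynomial equations}
\label{sec:equations}

By Remark~\ref{rem:attained}, isometric realizability of a finite family amounts to a system of polynomial equations. We now prove that every system is equivalent to one of this kind. Moreover, the absence of a solution forces a distortion within a constant factor of the largest value permitted by Theorem~\ref{thm:main}.

\begin{theorem}
\label{thm:equations}
Let $\Sigma$ be a finite system of polynomial equations with integer coefficients. There is an integer $C$ such that for every $m\geq2$ there is a set $\D$ of at most $Cm$ diagrams, each with at most five points and rational coordinates, with the following properties for every prime field $k$.
\begin{enumerate}[label=(\arabic*)]
\item If $\Sigma$ has a solution in $k$, then $\lambda_k(\D)=1$.
\item If $\Sigma$ has no solution in $k$, then $\lambda_k(\D)\geq m$.
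\end{enumerate}
Moreover, $C$ is bounded by a polynomial in the size of $\Sigma$, and $\D$ can be computed in time polynomial in $m$ and the size of $\Sigma$.
\end{theorem}

\begin{proof}
Let $(\Pi,\Lambda,J^+,J^-)$ be the configuration given by Lemma~\ref{lem:staudt}, and let $C=3|J^+\cup J^-|$. Write $1_u$ for the indicator function of $u\in\Pi\sqcup\Lambda$. Let $X$ be the set of functions
\[
x=\beta1_p+\delta1_\ell,\qquad(p,\ell)\in J^+\cup J^-,\quad\beta,\delta\in\{0,\tfrac1m,\dots,1\},\quad\max(\beta,\delta)=1,
\]
with the metric $d(x,y)=\|x-y\|_\oo$. It has at most $(2m+1)|J^+\cup J^-|\leq Cm$ elements and contains every $1_u$. The coefficients $\beta(x)=\max_\Pi x$ and $\delta(x)=\max_\Lambda x$ are $1$-Lipschitz. If both are positive, then $x$ determines $(p,\ell)$, and we define $s(x)$ by $(p,\ell)\in J^{s(x)}$. Otherwise let $s(x)=+$. Take $r=3$ and $H=m$, choose distinct integers $c_u\geq H+1$ for $u\in\Pi\sqcup\Lambda$, and set
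\[
R_x=R^{s(x)}(\beta(x),\delta(x)),\qquad T_x=\{(c_u-x(u),\,c_u+x(u))\mid x(u)>0\}.
\]
Let $\D$ consist of the diagrams $D_x=R_x\sqcup T_x$. Each has at most five points.

We first show that $x\mapsto D_x$ is an isometric embedding. If $s(x)=s(y)$, then $w_\oo(R_x,R_y)\leq d(x,y)$ by Lemma~\ref{lem:close}. The same holds if $\beta\delta=0$ at $x$ or $y$, since the sign there is immaterial. In the remaining case $x$ and $y$ determine different pairs $(p,\ell)$ and $(p',\ell')$. If $p\neq p'$, then $\beta(x),\beta(y)\leq d(x,y)$, and if $\ell\neq\ell'$, then $\delta(x),\delta(y)\leq d(x,y)$. So Lemma~\ref{lem:close} applies again.

Matching the points of $T_x$ and $T_y$ that have the same $u$ costs $d(x,y)$. For the reverse inequality, we may assume $x(u)-y(u)=d(x,y)>0$ for some $u$. The corresponding point of $T_x$ costs $x(u)\geq d(x,y)$ if it is unmatched, $d(x,y)$ if it is matched to a point with the same $u$, and at least $1\geq d(x,y)$ otherwise. Hence $w_\oo(T_x,T_y)=d(x,y)$, and Lemma~\ref{lem:tags} gives $w_\oo(D_x,D_y)=d(x,y)$.

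To prove (1), let $(F_p)$, $(G_\ell)$ be a representation over $k$. For each $x$, choose a basis $v^x_1,v^x_2,v^x_3$ of $k^3$ such that
\[
\spn\{v^x_1\}=F_p\ \text{ if } x(p)>0,\qquad\spn\{v^x_i\mid i\in E^{s(x)}\}=G_\ell\ \text{ if } x(\ell)>0.
\]
When both conditions are present they are compatible, because $F_p\subseteq G_\ell$ iff $1\in E^{s(x)}$. Define $A^{xy}$ by $v^x_i=\sum_jA^{xy}_{ji}v^y_j$. We verify Proposition~\ref{prop:criterion}(2) for the diagrams $R_x$, whose points we denote by $(b^x_i,e^x_i)$. These are change of basis matrices, so $A^{xx}$ is the identity and (b) holds.

Suppose $b^y_j>b^x_i+d(x,y)$. As $b^y_j\leq0$, we must have $i=1$ and $\beta(x)>d(x,y)$. Choose $p$ with $x(p)=\beta(x)$. Then $y(p)\geq\beta(x)-d(x,y)>0$. It follows that $b^y_1\leq b^x_1+d(x,y)$, so $j\neq1$, and that $v^x_1$ and $v^y_1$ both span $F_p$. Hence $A^{xy}_{ji}=0$.

Suppose instead $e^y_j>e^x_i+d(x,y)$. As $e^y_j\leq3H$, we must have $i\in E^{s(x)}$ and $\delta(x)>d(x,y)$. Choose $\ell$ with $x(\ell)=\delta(x)$. Then $y(\ell)\geq\delta(x)-d(x,y)>0$. It follows that $j\notin E^{s(y)}$, and that $v^x_i\in G_\ell=\spn\{v^y_n\mid n\in E^{s(y)}\}$. Again $A^{xy}_{ji}=0$, which proves (a).

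So the $R_x$ are realized in degree $1$ by filtrations of one complex at distances at most $d(x,y)$. The same is true of the $T_x$, by Lemma~\ref{lem:triangles} with $S=\Pi\sqcup\Lambda$. The disjoint union of the two complexes carries an isometric realization of $\D$.

To prove (2), suppose $\D$ has a realization of distortion less than $m$. Its distances are less than $H$, so Lemma~\ref{lem:flags} provides subspaces $F_x,G_x\subseteq k^3$. Set $F_p=F_{1_p}$ and $G_\ell=G_{1_\ell}$. Let $(p,\ell)\in J^+\cup J^-$ and $x=1_p+1_\ell$. Along the sequence $1_p+\frac nm1_\ell$, $0\leq n\leq m$, we have $\beta=1$, and consecutive terms are realized at distance less than $1$. Hence $F_x=F_p$. The sequence $\frac nm1_p+1_\ell$ shows in the same way that $G_x=G_\ell$. By Lemma~\ref{lem:flags}(1), $F_p\subseteq G_\ell$ iff $(p,\ell)\in J^+$. We have found a representation over $k$, so $\Sigma$ has a solution in $k$.
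\end{proof}

Neither diagrams nor the bottleneck distance refer to a field. Nevertheless, the equation $1+1=0$ gives arbitrarily large families that are realized isometrically over $\Z_2$ and need distortion proportional to their size in every other characteristic. The equation $t^2+1=0$ gives families that are realized isometrically over $\Z_p$ exactly when $p=2$ or $p\equiv1\pmod4$. The first corollary describes all possibilities, and the other two concern algorithms whose input diagrams have rational coordinates.

\begin{corollary}
\label{cor:fields}
A set of prime fields has the form $\{k\mid\lambda_k(\D)=1\}$ for a finite $\D\subseteq\Dgm$ iff it is the set of prime fields in which some finite system of integer polynomial equations has a solution.
\end{corollary}

\begin{proof}
Combine Remark~\ref{rem:attained} with Theorem~\ref{thm:equations} for $m=2$.
\end{proof}

\begin{corollary}
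\label{cor:np}
Fix $k$ and $0<\varepsilon<1$. Given a set $\D$ of $N$ diagrams with at most five points each, it is NP-hard to distinguish $\lambda_k(\D)=1$ from $\lambda_k(\D)\geq N^{1-\varepsilon}$. If $k$ is finite, deciding whether a finite set of diagrams has an isometric realization is NP-complete.
\end{corollary}

\begin{proof}
Encode a 3-SAT formula by the equations $t^2=t$ for its variables and, for each clause, the vanishing of a product of three factors of the form $t$ or $1-t$. This system has a solution in $k$ iff the formula is satisfiable. Apply Theorem~\ref{thm:equations} with $m=C^{\lceil1/\varepsilon\rceil}$. The reduction takes polynomial time, and $N\leq Cm\leq m^{1+\varepsilon}$ gives $m\geq N^{1-\varepsilon}$. For finite $k$, the matrices in Proposition~\ref{prop:criterion} with $d=w_\oo$ form a certificate of polynomial size. It can be checked in polynomial time, since bottleneck distances are computed by bipartite matching.
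\end{proof}

\begin{corollary}
\label{cor:h10}
There is an algorithm deciding whether a finite set of diagrams has an isometric realization over $\Q$ iff there is an algorithm deciding whether a finite system of integer polynomial equations has a rational solution.
\end{corollary}

\begin{proof}
Proposition~\ref{prop:criterion} reduces the first problem to the second, and Theorem~\ref{thm:equations} reduces the second to the first.
\end{proof}

\end{document}
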